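# Multirate Multicast with Price Splitting: Tight Bounds on Link Price Announcements for a Single Tree

Claude

*Autonomous unpublished manuscript*

**Key words** Multirate Multicast, Price Splitting, Excess Demand, Oracle Complexity

**Abstract** In the multicast market of Stoenescu, Liu and Teneketzis, a service provider splits link prices among the users, and an auctioneer observes only the excess demand on the links. We ask how fast this market could be if the provider reported excess demands exactly. We consider one tree with at most $n$ priced links, one user at the end of each link, and capacities that decrease away from the source. Rates and marginal utilities are bounded, and the curvature of the utilities lies between two fixed, distinct positive constants. For small $\varepsilon$, finding the equilibrium link prices to within $\varepsilon$ takes
$$\Theta\big(n^{1/3}\log^{2/3}(1/\varepsilon)+\log(1/\varepsilon)\big)$$
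price announcements in the worst case. The lower bound holds for randomized auctioneers, and a deterministic auctioneer attains it. Without the curvature bounds, treating the users one at a time is optimal up to a factor $O(\log n)$.

## 1 Introduction

In multirate multicast, a link carries a single stream at the highest rate requested downstream. A market for this service must decide both what each link costs and which users pay for it. Stoenescu, Liu and Teneketzis [11] assign these decisions to two layers. An auctioneer announces link prices. A service provider splits each price among the users who demand the link's full rate, and the resulting excess demands guide the next announcement. Their algorithm for the lower layer converges to the optimal split, and it finds the sign of any nonzero excess demand in finite time [11, Theorems 1 and 2]. They contrast this hierarchy with the flat architectures of [4, 7].

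The most that a better lower layer could report through this interface is the exact excess demand on every link. General methods can exploit such reports. Dual gradient methods for rate allocation have guarantees polynomial in the inverse accuracy [2]. Cutting plane methods use a number of aggregate demand queries nearly linear in the number of goods [9]. The classical lower bounds [8], however, concern general convex functions and do not show that any multicast market is hard. We know of no earlier lower bound for this interface that grows with the size of the tree.

The main contribution of this paper is to determine the number of announcements for a single tree, with one user per link, decreasing capacities and well-conditioned utilities (Assumptions 1–3). At a small fixed accuracy the number is $\Theta(n^{1/3})$, whereas a constant number of rounds suffices if the users can be addressed directly. The cause is price splitting itself: users who share a price receive a common rate, and this conceals their individual demands. No improvement of the splitting algorithm can remove the obstacle.

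We use several known ideas. The common rates are the pooled blocks of isotonic regression [1]. The lower bound adapts Efron's relation between volume and vertex counts for random convex hulls [6], the winner-gap argument of [3], and the square-root count familiar from polygonal approximation [5]. The algorithm uses heavy paths [10].

Section 2 states the problem, and Section 3 derives properties of the provider's response. Section 4 explains the bounds through examples and states the theorems. Section 5 concludes, and the appendices prove the theorems.

## 2 The Multicast Problem

### 2.1 The model, terminology and notation

The network is a tree rooted at the source, with links $1,\dots,n$ of capacities $c_1,\dots,c_n$. User $k$ sits at the downstream end of link $k$. In the convention of [11, Section 2.1], such a user is attached by a link of infinite capacity. That link has no price and no excess demand report. A *line* is a tree without branching, numbered from the source.

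Rates lie in $[0,1]$. User $k$ has utility $U_k$ and marginal utility $f_k=U_k'$.

**Assumption 1** *Each $f_k$ is continuous, positive and strictly decreasing on $[0,1]$.*

**Assumption 2** *The capacities lie in $(0,1/2]$ and decrease strictly along every route from the source.*

**Assumption 3** *For a fixed $\kappa>1$, we have $f_k(1)\le\kappa$ and*
$$x'-x\le f_k(x)-f_k(x')\le\kappa(x'-x)\qquad(0\le x<x'\le1).$$

Assumptions 1 and 2 are always in force. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\kappa$ only.

Given link prices $\lambda\ge0$, optimal price splitting produces the unique maximizer $x(\lambda)$ of
$$\sum_kU_k(x_k)-\sum_l\lambda_l\max\{x_k:\text{user }k\text{ uses link }l\}.$$
Indeed, the optimality conditions of this problem are the splitting rule of [11, Property 5].

A user can be raised for free to the highest rate downstream of it. Hence $x(\lambda)$ is *monotone*, meaning nonincreasing along every route, and among monotone vectors it maximizes
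$$\sum_k\big(U_k(x_k)-\lambda_kx_k\big).\tag{2.1}$$
The excess demand [11, (4.1)] is $z_k(\lambda)=x_k(\lambda)-c_k$.

### 2.2 The Auctioneer's Problem

The auctioneer knows the tree, the capacities and $\kappa$, but not the utilities. In each *round* it announces any $\lambda\ge0$ and receives $z(\lambda)$ exactly. Its computation is unrestricted.

It finally outputs a price vector. The output is *$\varepsilon$-accurate* if every coordinate is within $\varepsilon$ of
$$\lambda_k^*=f_k(c_k).$$
A randomized auctioneer must succeed with probability at least $2/3$ for every admissible choice of utilities.

## 3 Properties of Optimal Price Splitting

The welfare-maximizing rates are plainly $x_k=c_k$. The difficulty lies in finding prices at which the users demand them.

*Property 1* The vector $\lambda^*$ is the only one with $z=0$. Under Assumption 3, every $\varepsilon$-accurate $\lambda\ge0$ has $\|z(\lambda)\|_\infty\le\varepsilon$.

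*Proof* No constraint of (2.1) is active at $x=c$, which gives the first claim. For the second, the $k$th term of (2.1) peaks within $\varepsilon$ of $c_k$. Clamping each $x_k$ to $[c_k-\varepsilon,c_k+\varepsilon]$ preserves monotonicity and decreases no term. By uniqueness, it leaves $x(\lambda)$ unchanged. □

*Property 2* Partition the links into downward paths and solve (2.1) on each path as a separate line. If the combined rates are monotone, they equal $x(\lambda)$.

*Proof* They solve a relaxation of (2.1) and are feasible for it. □

A link treated alone has rate $1$ at price $0$, and rate $0$ at any price of at least $f_k(0)$.

Now consider a line. A *block* is a maximal interval of users with equal rates. For an interval $I$, write $f_I=\sum_{k\in I}f_k$. Its *own rate* $\xi(I)$ is the maximizer of $\sum_{k\in I}(U_k(x)-\lambda_kx)$ over $x\in[0,1]$.

*Property 3* If a block has rate $x$, then $\xi(I)\le x$ for each prefix $I$ of the block, and $\xi(I)\ge x$ for each suffix. If $k>1$ and $\lambda_k=0$, users $k-1$ and $k$ share a block.

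*Proof* The rate of a prefix can be raised slightly unless $x=1$, and that of a suffix can be lowered slightly unless $x=0$. Neither change may improve (2.1). If $\lambda_k=0$ and $x_k<x_{k-1}$, raising $x_k$ improves (2.1). □

Define $S_k(x)=\sum_{l\le k}(f_l(x)-\lambda_l)$ for $0\le k\le n$. For $k<k'$, the difference $S_{k'}-S_k$ is strictly decreasing.

*Property 4* For all but finitely many $x\in[0,1]$, the number of users with rate above $x$ is the unique index maximizing $S_k(x)$.

*Proof* Take a monotone vector, and let $k(x)$ count its coordinates above $x$. Up to a constant, (2.1) equals $\int_0^1S_{k(x)}(x)\,dx$. The maximizing index is unique outside a finite set and is nonincreasing in $x$. It therefore comes from a monotone vector, which must be optimal. □

## 4 The Number of Price Announcements

Sections 4.1 and 4.2 are informal and are not used in the proofs.

### 4.1 Example of two users

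Let $f_1(x)=2-x+\theta$ and $f_2(x)=2-x-\theta$, with $\theta$ small and unknown. Announce $\lambda_1=2-y+q$ and $\lambda_2=2-y-q$, with $0<y<1$ and $q$ small.

If $q\ge\theta$, both users receive rate $y$, and the auctioneer learns only that $\theta\le q$. If $q<\theta$, the rates separate to $y\pm(\theta-q)$, which reveals $\theta$.

### 4.2 A line of many pairs

Place about $n$ such pairs on a line, with values of $y$ spaced about $1/n$ apart. A pair with $\theta-q=\delta>0$ can draw about $\sqrt{\delta n}$ neighbors into its two blocks and conceal them.

Lowering $q$ in steps of $\delta$ thus costs a pair about $1/\delta$ rounds of search and $\sqrt{\delta n}$ rounds of waiting. The best balance is $n^{1/3}$.

For nonlinear demands the search must be repeated at $J\approx\log(1/\varepsilon)$ scales, with rates ever closer to the capacities. Different segments of the line can work at different scales simultaneously. With $J$ segments the total is $J(n/J)^{1/3}$.

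### 4.3 Main results

**Theorem 1** *For every $\kappa>1$ there is $\varepsilon_0>0$ with the following property. For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$, there is a line with at most $n$ links on which every randomized auctioneer that finds $\varepsilon$-accurate prices under Assumptions 1–3 needs*
$$\Omega\big(n^{1/3}\log^{2/3}(1/\varepsilon)+\log(1/\varepsilon)\big)$$
*rounds in the worst case.*

**Theorem 2** *Under Assumptions 1–3, for every tree with $n$ links and every $0<\varepsilon\le1/2$, a deterministic auctioneer finds $\varepsilon$-accurate prices in*
$$O\big(n^{1/3}\log^{2/3}(1/\varepsilon)+\log(1/\varepsilon)\big)$$
*rounds.*

**Corollary 1** *If $\varepsilon\le n^{-2}$ and $\varepsilon$ is sufficiently small in terms of $\kappa$, both bounds also hold for finding prices with $\|z\|_\infty\le\varepsilon$.*

**Theorem 3** *Replace Assumption 3 by $f_k\le2$, and let $0<\varepsilon\le1/4$. On any line with $n$ links, a randomized auctioneer needs at least*
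$$\frac{n\ln(1/(2\varepsilon))-\ln(3/2)}{\ln(n+1)}$$
*rounds to find $\varepsilon$-accurate prices. On every tree with $n$ links, $n\lceil\log_2(1/\varepsilon)\rceil$ rounds suffice.*

For comparison, suppose the auctioneer could quote each user its own price and observe its demand. Parallel bisection would then find every $f_k(c_k)$ in $O(\log(1/\varepsilon))$ rounds.

## 5 Conclusion

Even with exact price splitting, the two-layer market can need a number of announcements polynomial in the number of links. Under Assumptions 1–3 we determined this number up to a constant factor.

The lower bounds also apply to auctioneers that receive only the signs supplied by [11, Theorem 2]. The matching algorithm uses exact excess demands and is restricted to one tree. We have not determined the optimal count when several trees share links.

## Appendices

## A Proof of Theorem 1

### A.1 Formal setup

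Put
$$\gamma=\frac{\kappa-1}{2},\quad f_0(x)=1+\frac{\kappa+1}{2}(1-x),\quad \bar x=\frac14,\quad r_*=\frac{5\varepsilon}{\gamma},\quad J=\ln\frac1{r_*}.$$
Choose $\varepsilon_0$ so that $r_*\le1/256$ and $J=\Theta(\log(1/\varepsilon))$.

Until Section A.4, assume that $n$ is even and $n\ge\max(48,J)$. Let $\eta=\frac12(J/n)^{1/3}$. Use a line with capacities $c_k=\bar x+r_*(n-k)/n$ and marginal utilities
$$f_{2i-1}(x)=f_0(x)+g_i(|x-\bar x|),\qquad f_{2i}(x)=f_0(x)-g_i(|x-\bar x|).$$

The functions $g_i$ are random and independent. Each is continuous and vanishes at radii $r\ge1/8$. It is built inward from radius $1/8$ by independent *steps*. A step from radius $r$ has one of two forms.

- With probability $1-\eta$ it is a *ramp*. The radius becomes $(1-\eta)r$, and $g_i$ has slope $\gamma$ on the interval traversed.
- With probability $\eta$ it is a *plateau*. The radius becomes $4^{-G}r$, where $\Pr(G=j)=2^{-j}$ for $j\ge1$, and $g_i$ is constant on the interval traversed.

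Finally, redefine $g_i(r)=g_i(r_*)$ for $r<r_*$. Each $g_i$ is nondecreasing and $\gamma$-Lipschitz, so Assumptions 1–3 hold.

A step increases $\ln(1/r)$ by at most $\eta+2\eta\ln4<4\eta$ in expectation. Also, for $0<d\le r$,
$$\Pr(\text{a step from }r\text{ is a plateau ending at radius}\le d/2)\ge\eta\sqrt{d/(2r)}.\tag{A.1}$$

Given an announcement, let $\ell_k(x)=kf_0(x)-\sum_{l\le k}\lambda_l$. Then $S_k=\ell_k$ for even $k$, and
$$S_{2i-1}(x)=\ell_{2i-1}(x)+g_i(|x-\bar x|).$$
Thus $g_i$ affects only one of the functions $S_k$.

We answer announcements by exposing steps. Let $r_i$ be the radius reached by the exposed steps of pair $i$. Replacing $g_i(r)$ by $g_i(\max(r,r_i))$ gives known upper bounds $\bar S_k\ge S_k$.

Call pair $i$ *pending* if $r_i>r_*$ and index $2i-1$ maximizes $\bar S_k(x)$ at some $x$ with $|x-\bar x|\le r_i$. While a pending pair exists, expose the next step of the first such pair.

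This process terminates. Afterwards, every maximizer of $\bar S_k(x)$ has $\bar S_k(x)=S_k(x)$, so it also maximizes $S_k(x)$. By Property 4, the exposed steps determine the answer.

Each decision to expose a step depends only on earlier exposures and the auctioneer's coins. Hence the unexposed steps remain independent with their original distribution.

### A.2 The steps exposed in one round

**Lemma 1** *Given any history and any announcement, the expected number of steps exposed in that round is $O(n)$.*

*Proof* Condition on the history and the announcement. For $k=2i-1$, put $H_k=\max_{k'\ne k}S_{k'}$, which does not depend on $g_i$.

Consider any step of pair $i$ that is unexposed at the start of the round and begins at a radius $r>r_*$. Define
$$M(x)=\ell_k(x)+g_i(r)-H_k(x),\qquad \Delta=\max_{|x-\bar x|\le r}M(x).$$
These quantities are determined by the other pairs and the earlier steps of pair $i$. They are therefore independent of the step's outcome. The step can be exposed in this round only if $\Delta\ge0$. Call it *narrow* if $0\le\Delta<\gamma\eta r$, and *wide* if $\Delta\ge\gamma\eta r$.

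*Narrow steps.* Along the steps of one pair, $\Delta$ never increases, and a ramp lowers it by at least $\gamma\eta r$. Each pair thus has at most one narrow ramp. A narrow step is a ramp with probability at least $1/2$, so the expected number of narrow steps is at most $n$.

*Wide steps.* Put $a=\gamma\eta r/2$. Among the points with $|x-\bar x|\le r$ and $M(x)\ge a$, let $x^*$ be one farthest from $\bar x$, breaking a tie to the left. Put $d=\max(|x^*-\bar x|,r_*)$.

Call the wide step *good* if it is a plateau ending at radius at most $d/2$. By (A.1),
$$\mathbb E[\text{number of wide steps}]\le\frac{\sqrt2}{\eta}\,\mathbb E\sum_{\text{good steps}}\sqrt{r/d}.\tag{A.2}$$
We bound the last sum for every outcome.

For any index $k$, let $m_k=S_k-\max_{k'\ne k}S_{k'}$ and $W_k=\{x\in[0,1]:m_k(x)>0\}$. Since $m_k$ is a minimum of monotone functions, its superlevel sets are intervals. The sets $W_k$ are disjoint. A good step has $m_k(x^*)=M(x^*)\ge a$.

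Let $\Lambda_k$ be the mass of $W_k$ under the measure $dx/\max(|x-\bar x|,r_*)$. For nonempty $W_k$, let $k^-<k<k^+$ be the nearest indices with nonempty sets, using $0$ or $n$ when there is none. Put $D_k=k^+-k^-$. Summing over nonempty $W_k$,
$$\sum\Lambda_k\le2+2J,\qquad\sum D_k\le2n.\tag{A.3}$$

On $W_k$, the best competitor of $k$ lies in $[k^-,k^+]$. Indeed, if $k^+<n$, then $k^+$ beats all larger indices at some point left of $W_k$, and it continues to beat them to the right. The argument for $k^-$ is symmetric. Consequently $m_k$ is $\kappa D_k$-Lipschitz on $W_k$.

*The first good step of a pair.* The set $W_k$ contains all points at distance less than $\min(d,a/(\kappa D_k))$ from $x^*$. The measure has density at least $1/(2d)$ there, so
$$\Lambda_k\ge\min\Big(1,\frac{a}{\kappa D_kd}\Big).\tag{A.4}$$

Suppose $d<r$. Then $M(x^*)=a$, and $M(x_0)\ge2a$ at some $x_0$ with $|x_0-\bar x|\le d$. Let $k'$ be the best competitor at $x^*$. The function $\ell_k+g_i(r)-S_{k'}$ is $\kappa D_k$-Lipschitz, dominates $M$, and equals $M$ at $x^*$. It follows that $a\le2\kappa D_kd$.

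Combined with (A.4), this leaves two possibilities. Either $d=r$ and $\Lambda_k\ge1$, or $D_k\Lambda_k\ge a/(2\kappa d)$. In both cases,
$$\sqrt{r/d}\le\Lambda_k+\sqrt{\frac{4\kappa D_k\Lambda_k}{\gamma\eta}}.\tag{A.5}$$

*Later good steps.* Give superscripts $1,2,\dots$ to the successive good steps of the pair. Then $r_*<r^{(j+1)}\le d^{(j)}/2$. In particular, if there is a second good step, $d^{(1)}=|x^{*(1)}-\bar x|$.

For $j\ge2$, we have $m_k\ge a^{(j)}$ at $x^{*(j)}$ and at $x^{*(1)}$, and hence between them. This interval contains a point at distance $r^{(j)}$ from $\bar x$, where $m_k=M^{(j)}$. Thus $d^{(j)}=r^{(j)}$, and the step contributes $1$ to the sum.

On the side of $x^{*(1)}$, the same interval covers all distances from $r^{(j)}$ to $2r^{(j)}$. These ranges have disjoint interiors and mass $\ln2$ each. So there are at most $2\Lambda_k$ later good steps.

By (A.3), (A.5) and the Cauchy–Schwarz inequality, the sum in (A.2) is $O(J+\sqrt{nJ/\eta})$. The expected number of exposed steps is therefore
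$$O\big(n+J/\eta+\sqrt{nJ}\,\eta^{-3/2}\big)=O(n).\qquad\square$$

### A.3 The remaining uncertainty

After $T$ rounds, Lemma 1 and Wald's identity give
$$\mathbb E\sum_i\ln\frac1{8r_i}=O(\eta nT).$$
A pair with $r_i<2r_*$ contributes at least $J/2$ to this sum. Let $T$ be at most a sufficiently small constant times $J/\eta$. By Markov's inequality, with probability at least $9/10$, at least $n/4$ pairs have $r_i\ge2r_*$.

For such a pair, consider the unexposed drop $g_i(r_i)-g_i(r_*)$.

- With probability at least $1/8$, the next $\lceil1/\eta\rceil$ steps are ramps. The drop is then at least $\gamma r_i/2$.
- With probability at least $(1-e^{-1/8})/2>1/20$, the next $\lceil1/(8\eta)\rceil$ steps include a plateau, and the first plateau has $G\ge2$. The drop is then at most $\gamma r_i/8+\gamma r_i/16$.

The two cases differ by more than $\gamma r_*/2>2\varepsilon$. Since $\lambda^*_{2i-1}=f_0(c_{2i-1})+g_i(r_*)$, any estimate of this price fails with conditional probability at least $1/20$, independently over the pairs.

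The success probability is thus at most $1/10+(19/20)^{n/4}<2/3$. Hence
$$T=\Omega(J/\eta)=\Omega(n^{1/3}J^{2/3}),$$
which is also $\Omega(J)$.

### A.4 The remaining parameters

For odd $n$, discard one link. If then $n<\max(48,J)$, the claimed bound is $O(J)$. It suffices to prove a bound $\Omega(J)$ for a single link, which we do by a standard bisection argument.

Give the link capacity $\bar x$. Put $\sigma_j=\frac18(\gamma/(9\kappa))^j$. Let $B=\Theta(J)$ be the number of indices $j\ge0$ with $\gamma\sigma_j/4>2\varepsilon$. For independent fair bits $b_j$, take
$$f(x)=f_0(x)+\gamma\sum_{j<B}b_j\min\big(\sigma_j/2,\ (\sigma_j-|x-\bar x|)^+\big).$$
The sloping regions of the summands are disjoint, so Assumptions 1 and 3 hold. Two strings first differing at position $j$ give values of $f(\bar x)$ at least $\gamma\sigma_j/4>2\kappa\sigma_{j+1}$ apart.

After an answer $x$, expose all bits with $\sigma_j>|x-\bar x|$. The other bits do not affect the answer, so they remain fair.

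Suppose $j$ bits are known. Exposing more than $t$ new bits requires $|\lambda-f(\bar x)|<\kappa\sigma_{j+t}$, which at most one choice of the next $t$ bits permits. Each round therefore exposes at most $\sum_{t\ge0}2^{-t}=2$ bits in expectation.

An accurate output identifies all $B$ bits. With at most $B/20$ rounds, its probability is at most $1/10+1/2<2/3$. □

## B Proof of Theorem 2

### B.1 One phase on a line

Put $A=38\kappa$. Consider a line with at most $N$ users, where $N$ is a power of two, and fix a *scale* $\beta\le1/8$. Suppose every $f_k(c_k)$ is known to within $16\kappa\beta$.

A *bin* is a maximal interval of users on which $b_k=\beta\lceil c_k/\beta\rceil$ is constant. For each *level* $s=N,N/2,\dots,1$, put $w=\beta s/N$. The *parts* $I_1,I_2,\dots$ of this level are the maximal intervals on which both $b_k$ and $\lceil k/s\rceil$ are constant. Part $I_i$ has *target*
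$$t_i=b_k+2\beta-w\lceil k/s\rceil\qquad(k\in I_i).$$

These definitions have three consequences.

- Consecutive targets differ by $w$ within a bin, and by at least $\beta$ across bins.
- Every part has $s$ users, except possibly the first and last of a bin.
- For $k\in I_i$, we have $[t_i,t_i+w/2]\subseteq[c_k+\beta,c_k+3\beta]$.

To give an interval a price means to put that price on its first link and zero on its other links. By Property 3, the interval then lies within one block.

A level is *calibrated* when the auctioneer knows rates $y_i\in[t_i,t_i+w/2]$ and the prices $P_i=f_{I_i}(y_i)$.

**Lemma 2** *If each $f_{I_i}(t_i)$ is known to within $Aw|I_i|/2$, the level can be calibrated in $O(1)$ rounds. Throughout, $\xi(I_i)\in[t_i,t_i+Aw]$.*

*Proof* Subtract the error bound from each estimate and replace negative results by zero. This gives prices with
$$f_{I_i}(t_i)-Aw|I_i|\le P_i\le f_{I_i}(t_i),\tag{B.1}$$
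which implies the stated range of own rates.

After each round, increase $P_i$ by $w|I_i|/2$ whenever $I_i$ is the last part of a block whose rate exceeds $t_i+w/2$. In that case $\xi(I_i)>t_i+w/2$ by Property 3, so (B.1) is preserved. Each price is increased at most $2A$ times.

Suppose $\xi(I_i)>t_i+w/2$. Let its block consist of $I_a,\dots,I_b$ and have rate $x$. Then $t_a\le x\le t_b+Aw$, so $b-a\le A$. If $a=b$, the price $P_i$ is increased. If $a<b$, then $x\ge t_b+w$, so $P_b$ is increased.

Thus, after at most $2A(A+1)$ rounds, every $\xi(I_i)$ lies in $[t_i,t_i+w/2]$. These own rates decrease strictly, so every part is a block. One more round reveals them. □

To pass from level $s$ to $s/2$, some parts must be cut into a left piece $L_i$ and a right piece $R_i$. For these parts put
$$\theta_i=f_{L_i}(y_i),\qquad n_i=\min(|L_i|,|R_i|).$$
Say that the cuts have *uncertainty* $u$ if the auctioneer knows numbers $q_i\le P_i$ with $\theta_i\le q_i\le\theta_i+un_i$.

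**Lemma 3** *At a calibrated level, uncertainty $u$ can be reduced to $\delta\le\beta/8$ in $O(1+u/\delta+\sqrt{\delta/w})$ rounds.*

*Proof* Initially all parts to be cut are *active*. For an active part, give $L_i$ the price $p_i=q_i-\delta n_i$ and give $R_i$ the price $P_i-p_i$. Both are nonnegative, since $f_{L_i}(y_i+\delta)\le p_i\le P_i$. Give every other part its price $P_i$.

If $p_i\ge\theta_i$, then $\xi(L_i)\le y_i\le\xi(R_i)$, and Property 3 forbids a block boundary between the pieces. If $p_i<\theta_i$, both pieces have own rates within $\delta$ of $y_i$.

Every block is therefore a union of parts and pieces whose own rates are within $\delta$ of the corresponding $y_i$. In particular, all rates lie in $(0,1)$. The $y_i$ drop by at least $\beta/2>2\delta$ between bins, so Property 3 confines each block to one bin.

After each round, treat every active part as follows.

1. If it is a block by itself, Property 3 gives $p_i\ge\theta_i$. Replace $q_i$ by $p_i$.
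2. If a block boundary separates its pieces, then $p_i<\theta_i$. Its uncertainty is at most $\delta$, so deactivate it.
3. Otherwise, let it wait.

Case 1 occurs at most $u/\delta$ times for each part. It remains to bound the waiting.

A waiting part is properly contained in a block, of rate $x$ say. This block cannot consist solely of whole parts $I_a,\dots,I_b$ with $a<b$, because Property 3 would give $y_a\le x\le y_b$. So one end of the block cuts an active part, which is deactivated in this round.

Let $\tau$ be the number of whole parts in the block with $y_j>x$, and suppose $\tau\ge2$. Consider the prefix of the block ending with the last of them. By Property 3, its total marginal utility at $x$, minus its price, is at most zero.

An initial right piece, if present, contributes at least $-\delta s$ to this difference. Each whole part contributes at least $|I_j|(y_j-x)$. The $\tau-2$ inner parts have size $s$, and successive $y_j$ differ by at least $w/2$. Hence
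$$sw(\tau-2)^2/4\le\delta s.$$
The same argument with a suffix bounds the number of whole parts with $y_j<x$. The block therefore meets at most $D=7+4\sqrt{\delta/w}$ parts.

Each wait thus coincides with a deactivation within $D$ positions. A part is deactivated only once, so no part waits more than $2D$ times. □

**Lemma 4** *In $O(N^{1/3})$ rounds, the auctioneer can learn every $f_k(c_k)$ to within $3\kappa\beta$. In all these rounds,*
$$c_k+\beta/2\le x_k\le c_k+(A+3)\beta.\tag{B.2}$$

*Proof* The initial estimates approximate $f_k$ to within $19\kappa\beta=A\beta/2$ throughout $[c_k,c_k+3\beta]$. So Lemma 2 calibrates level $N$.

At any calibrated level, $P_i=f_{L_i}(y_i)+f_{R_i}(y_i)$ is known. Estimating the smaller piece therefore gives the cuts uncertainty $A\beta$.

Write the current uncertainty as $\rho w$. While $\rho>1$, apply Lemma 3 with
$$\delta=\rho^{2/3}w/(8A).$$
This is at most $\beta/8$, because $\rho w\le A\beta$. The application takes $O(\rho^{1/3})$ rounds and divides $\rho$ by at least eight. The uncertainty thus falls to at most $w$ in $O((N/s)^{1/3})$ rounds.

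Each target of the next level is within $w/2$ of the rate $y_i$ of its parent part. The marginal utility at that target is therefore known to within $(1+\kappa/2)w\le Aw/4$ per user. Lemma 2 now calibrates the next level.

Summing over levels gives $O(N^{1/3})$ rounds. At level $1$, each $f_k$ is known exactly at a point within $3\beta$ of $c_k$, which gives the stated accuracy.

In both lemmas, each block is a union of intervals whose own rates lie in $[c_l+\beta/2,\ c_l+(A+3)\beta]$ for every member $l$. The block's rate is at least the own rate of its first interval and at most that of its last. Since capacities decrease, (B.2) follows. □

### B.2 Running the phases together

Call an application of Lemma 4 a *phase*. Since $0<f_k\le2\kappa$, a phase of scale $1/8$ can start from the estimates zero. Each phase supplies the estimates needed at half its scale. So $K=\Theta(\log(1/\varepsilon))$ successive phases give accuracy $\varepsilon$.

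Partition the tree into downward paths, called *segments*, of at most $N$ links. Suppose every route meets at most $G$ segments. Divide time into epochs of $O(N^{1/3})$ rounds, and fix an integer $h$ with $2^{h-1}\ge A+3$.

A segment with $g$ segments above it starts in epoch $h(G-1-g)$ and performs one phase per epoch. Its links have price zero before it starts and price $3\kappa$ after it finishes.

Solved separately, segments that have not started have rate $1$, and finished segments have rate $0$. If one running segment lies above another, its scale is at least $2^h$ times larger. By (B.2), the combined rates are monotone. By Property 2, every segment behaves exactly as a separate line. The total number of rounds is
$$O\big((K+G)N^{1/3}\big).\tag{B.3}$$

To choose the segments, form heavy paths [10] by continuing each link into a child with the most descendants. A heavy path with $d$ others above it has at most $n/2^d$ links. We cut heavy paths into segments from the top.

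If $K\ge\log_2n$, let $N\ge1$ be the least power of two that is at least $n/K$. We may take $G\le n/N+\log_2n+1=O(K)$, and (B.3) is $O(n^{1/3}K^{2/3}+K)$.

If $K<\log_2n$, treat each value of $d$ separately. Give price zero to heavy paths with smaller values, and price $3\kappa$ to those with larger values. Let $N\ge1$ be the least power of two that is at least $n/(2^dK)$, so that $G\le K$. Summing (B.3) over $d$ gives
$$O(n^{1/3}K^{2/3}+K\log n)=O(n^{1/3}K^{2/3}),$$
because $K\log n=O(\log^2n)=O(n^{1/3})$. □

*Proof of Corollary 1* The upper bound follows from Property 1.

For the lower bound, build the instance of Appendix A for accuracy $\varepsilon'=\kappa n\varepsilon\le\kappa\sqrt\varepsilon$. Consecutive capacities, if there are any, differ by more than $2\varepsilon$. Thus $\|z\|_\infty\le\varepsilon$ forces distinct interior rates. Then $\lambda_k=f_k(x_k)$ is within $\kappa\varepsilon\le\varepsilon'$ of $\lambda_k^*$. Finally, $\log(1/\varepsilon')=\Theta(\log(1/\varepsilon))$. □

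## C Proof of Theorem 3

Let $f_k(x)=a_k+\zeta(1-x)$, with $a$ uniform on $(0,1)^n$ and $0<\zeta<1$. Fix the coins of an auctioneer that uses at most $T$ rounds.

Consider the idealized answer that gives rate $1$ to users $1,\dots,k$ and rate $0$ to the others, where $k\in\{0,\dots,n\}$ maximizes $\sum_{l\le k}(a_l-\lambda_l)$. These answers define a finite decision tree with at most $(n+1)^T$ leaves.

For almost every $a$, no tie occurs at any node of that tree. By Property 4, the actual run then equals the idealized run for all sufficiently small $\zeta$.

The output at each leaf is accurate for a set of vectors $a$ of volume at most $(2\varepsilon)^n$. Averaging over the coins and letting $\zeta\to0$ gives
$$(n+1)^T(2\varepsilon)^n\ge2/3,$$
which is the lower bound.

For the upper bound, isolate one link $k$. Give the links above it price zero and all remaining links price $3$. By Property 2, the rate on link $k$ is user $k$'s own demand at price $\lambda_k$. Bisection on $[0,2]$ finds $f_k(c_k)$ to within $\varepsilon$ in $\lceil\log_2(1/\varepsilon)\rceil$ rounds. Repeat for each link. □
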